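# The Smallest Doubly Stochastic Matrix with the same First $k$ Moments can have Exponential Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a doubly stochastic matrix (with nonnegative entries), and call $\mathbf e_1^TS^j\mathbf e_1$ its $j$th moment. The first $k$ moments of $S$ can always be reproduced by a stochastic matrix of order $k+1$, and by a generalized doubly stochastic matrix of order $k+1$. We show that no such reduction is possible among doubly stochastic matrices. There is a constant $\gamma>0$ and, for every $k$, a doubly stochastic $S$ such that every doubly stochastic matrix with exactly the same first $k$ moments has order at least $2^{\gamma k}$. We also show that the first $k$ moments of a countably infinite doubly stochastic matrix are always those of a finite one. Consequently the vectors of first $k$ moments of doubly stochastic matrices of all orders form a compact set, and membership of a rational vector in this set is decidable.

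*Key words* doubly stochastic, moments, model reduction, Lanczos process, positive realization, nearest matrix.

*MSC* 15B51, 60J10, 93B11, 93B15

## 1 Introduction

Write $\mathbf e$ for the all-ones vector and $\mathbf e_v$ for the $v$th coordinate vector. A real square matrix $A$ is generalized doubly stochastic when its row and column sums equal 1, and doubly stochastic when it is also nonnegative. Its moments are the numbers $m_j(A)=\mathbf e_1^TA^j\mathbf e_1$. Matrices are finite except in Section 5. The coefficient of $z^j$ in a formal power series $f$ is denoted $[z^j]f$.

Glunt, Hayden and Reams [6], [7] studied the nearest doubly stochastic, or generalized doubly stochastic, matrix having the same moments as a given matrix $T$. The problem comes from the simulation of large linear networks [4]. Barring breakdown, the Lanczos process replaces a large system matrix $S$ by a matrix $T$ of order $q$ with the same first $2q-1$ moments. When $S$ is doubly stochastic, one would like to restore this property to $T$ without losing the moments. For one moment the nearness problem is solved in [6] and [2]. The second moment is included in [7], at the price of giving up nonnegativity. See [12] for a recent survey of nearness problems.

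We address the question behind this work: does a small doubly stochastic matrix with the required moments exist at all? In general it does not. Matching $k$ moments can require order $2^{\gamma k}$ (Corollary 6). For large $q$, the nonnegative nearness problem for a Lanczos matrix of order $q$ can therefore be infeasible with only $O(\log q)$ moments prescribed, even when $S$ is doubly stochastic with positive entries (Corollary 7). If either nonnegativity or the condition on column sums is removed, order $k+1$ is enough.

In the other direction, infinite order is never needed (Theorem 9), and this makes the existence question decidable when no order is prescribed (Corollary 10). These results concern exact matching. Our constant $\gamma$ is small, and we do not obtain an upper bound on the order that depends on $k$ alone.

The closest earlier lower bounds that we know are in positive realization theory, where the least order of a nonnegative realization can greatly exceed the McMillan degree [3], [10]. Those bounds concern a complete impulse response, whereas $k$ terms of a nonnegative response always have a nonnegative realization of order $O(k)$. The number of states in exact reversible Markov models is studied in [1]. We impose no reversibility or symmetry.

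## 2 Doubly substochastic matrices and their walks

We first justify the two bounds of $k+1$. Given $m_0=1,m_1,\dots,m_k$, define $f_1,\dots,f_k$ by
$$\sum_j m_jz^j\equiv\Big(1-\sum_j f_jz^j\Big)^{-1}\pmod{z^{k+1}}.\tag{1}$$
Consider a matrix whose first row begins with $f_1,\dots,f_k$, and whose other rows have a 1 on the subdiagonal and zeros elsewhere. It has the given moments. If these come from a stochastic matrix, the $f_j$ are first-return probabilities, and one more entry in the first row gives a stochastic matrix of order $k+1$. This is the usual renewal chain [5].

For the generalized doubly stochastic case we use the decomposition in [7, Theorem 1]. Let $A_1$ have order $k$ and moments $((k+1)m_j-1)/k$. Let $A$ fix $\mathbf e\in\mathbb R^{k+1}$ and act as $A_1$ on $\mathbf e^\perp$, in an orthonormal basis beginning with the normalized projection of $\mathbf e_1$. Then $m_j(A)=m_j$ for $j\le k$.

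A *network* is a nonnegative square matrix whose row and column sums are at most 1. Its spectral norm is at most 1. We view it as a digraph with an arc $u\to v$ of weight $a_{uv}$ whenever $a_{uv}>0$, and we call vertex 1 the *root*. The weight of a walk is the product of the weights of its arcs. The *deficit* of a row or column is 1 minus its sum.

**Lemma 1** *For every network $K$ of order $n$ and every $k\ge1$, there is a doubly stochastic matrix of order $(k+1)n$ with the same first $k$ moments. It is rational if $K$ is.*

**Proof** Let $\mathbf x,\mathbf y$ be the vectors of row and column deficits, with common sum $\Delta\le n$. Use $n\times n$ blocks indexed by $0,\dots,k$. Put $K$ in position $(0,0)$, $\mathbf x\mathbf e^T/n$ in $(0,1)$, $I$ in $(j,j+1)$ for $1\le j<k$, $\mathbf e\mathbf y^T/n$ in $(k,0)$, and $(1-\Delta/n)I$ in $(k,1)$. The result is doubly stochastic, and a walk leaving block 0 needs at least $k+1$ steps to return. ■

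**Lemma 2** *Let $B$ be a network, and let $\mathbf b,\mathbf c\ge0$ have sums at most $\sigma>0$. Then $\mathbf b^TB^j\mathbf c\le\sigma^2$. If equality holds, then $\mathbf b=\sigma\mathbf e_v$ and $\mathbf c=\sigma\mathbf e_w$ for some $v,w$, and there is a walk from $v$ to $w$ consisting of $j$ arcs of weight 1.*

**Proof** The matrix $B^j$ is a network, which gives the inequality. Equality requires both sums to be $\sigma$, and $(B^j)_{vw}=1$ whenever $b_vc_w>0$. So both supports are single points. If $j\ge1$, then $1=\sum_tB_{vt}(B^{j-1})_{tw}\le\max_tB_{vt}$. Hence $B_{vt}=(B^{j-1})_{tw}=1$ for some $t$, and we continue by induction. ■

## 3 Moments which force two separate cycles

Lemma 2 will allow us to force a path into an unknown matrix. To obtain exponential growth we must also force branching.

**Theorem 3** *Let $J$ be a sufficiently large integer, and put $r_0=42J$, $r_1=42J+14$ and $W=4Jr_1$. Let $0<\theta\le J^{-2}$ and $\alpha=(1-\theta)^2$. Let $\mathbf b,\mathbf c\ge0$ have sums at most 1, and let $B$ be a nonnegative matrix whose $v$th row sum is at most $1-2\theta c_v$ and whose $v$th column sum is at most $1-2\theta b_v$, for every $v$. Suppose that*
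$$\mathbf b^T(I-zB)^{-1}\mathbf c\equiv\frac14\left(\frac1{1-\alpha z^{r_0}}+\frac1{1-\alpha z^{r_1}}\right)\pmod{z^{W+1}}.$$
*Then $\mathbf b=\mathbf c=\frac12(\mathbf e_{d_0}+\mathbf e_{d_1})$ for two distinct vertices $d_0,d_1$. For $\epsilon=0,1$, there is a closed walk at $d_\epsilon$ of length $r_\epsilon$ with successive weights $1-\theta,1,\dots,1,1-\theta$.*

**Proof** Call a vertex *cyclic* if it lies on a closed walk of some length $\lambda$ with $1\le\lambda\le Jr_1$. A walk from the support of $\mathbf b$ to the support of $\mathbf c$ has *type $\epsilon$* if its length is $jr_\epsilon$ with $1\le j\le J$. Let $V_\epsilon$ be the set of cyclic vertices lying on a walk of type $\epsilon$.

We claim that $r_\epsilon\mid\lambda$ for a vertex of $V_\epsilon$. Inserting the closed walk one, two or three times shows that each of $jr_\epsilon+\lambda$, $jr_\epsilon+2\lambda$, $jr_\epsilon+3\lambda$ is divisible by $r_0$ or $r_1$. If $r_\epsilon\nmid\lambda$, then $r_{1-\epsilon}$ divides the first of these numbers and one of the others. It then divides $2\lambda$, and hence $2jr_\epsilon$. This is impossible, since $3J$ and $3J+1$ are coprime and exceed $2j$. The claim follows. The least common multiple of $r_0$ and $r_1$ exceeds $Jr_1$, so $V_0\cap V_1=\emptyset$.

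If $w$ is not cyclic, the substochastic chain with matrix $B$ visits $w$ at most once up to time $Jr_1$. Thus $\sum_{n\le Jr_1}(B^n)_{vw}\le1$. By transposition, the same bound holds if $v$ is not cyclic. Let $\mathbf b^\epsilon,\mathbf c^\epsilon$ be the restrictions of $\mathbf b,\mathbf c$ to $V_\epsilon$. Then
$$\frac{J\alpha^J}4\le\sum_{j=1}^J\mathbf b^TB^{jr_\epsilon}\mathbf c\le1+J\|\mathbf b^\epsilon\|_2\|\mathbf c^\epsilon\|_2 .$$

Below, $o(1)$ refers to $J\to\infty$, uniformly in all other data. We have $\|\mathbf b^\epsilon\|_2\|\mathbf c^\epsilon\|_2\ge\frac14-o(1)$ for both $\epsilon$, while the 1-norms of the four vectors total at most 2. By the arithmetic-geometric mean inequality, all their 1-norms and 2-norms are $\frac12+o(1)$. Since $\|\mathbf x\|_\infty\ge\|\mathbf x\|_2^2/\|\mathbf x\|_1$, each vector has an entry $\frac12+o(1)$. Since $\mathbf b^T\mathbf c=\frac12$, the large entries of $\mathbf b^\epsilon$ and $\mathbf c^\epsilon$ occur at the same vertex $d_\epsilon\in V_\epsilon$.

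Call these entries $x_\epsilon$ and $y_\epsilon$. Put
$$\eta=2-x_0-x_1-y_0-y_1,\qquad \rho_\epsilon=(B^{r_\epsilon})_{d_\epsilon d_\epsilon},$$
so that $0\le\eta=o(1)$. No walk of type $\epsilon$ meets $d_{1-\epsilon}$, and the other entries in row and column $d_\epsilon$ of $B^{r_\epsilon}$ are at most $1-\rho_\epsilon$. Hence
$$\alpha/4\le x_\epsilon y_\epsilon\rho_\epsilon+\eta(1-\rho_\epsilon)+\eta^2 .$$
This gives $\rho_\epsilon=1-o(1)$, so the last two terms are $o(1)\eta$.

The row and column sums at $d_\epsilon$ give $\rho_\epsilon\le(1-2\theta x_\epsilon)(1-2\theta y_\epsilon)$. Writing $\phi(x)=x(1-2\theta x)$, we obtain $\alpha\le4\phi(x_\epsilon)\phi(y_\epsilon)+o(1)\eta$, and therefore
$$1-\theta\le\phi(x_\epsilon)+\phi(y_\epsilon)+o(1)\eta .$$
Now $\phi(x)=\frac{1-\theta}2+(1-2\theta)(x-\frac12)-2\theta(x-\frac12)^2$. Adding the inequalities for $\epsilon=0,1$ yields
$$(1-o(1))\eta+2\theta\sum_\epsilon\left[(x_\epsilon-\tfrac12)^2+(y_\epsilon-\tfrac12)^2\right]\le0 .$$
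For large $J$ it follows that $x_\epsilon=y_\epsilon=\frac12$, and then $\rho_\epsilon=\alpha$. Finally apply Lemma 2 to row and column $d_\epsilon$ of $B$, with $\sigma=1-\theta$ and $j=r_\epsilon-2$. ■

Theorem 3 will be applied at exponentially many places at once. The next lemma keeps these places apart using only four coefficients.

**Lemma 4** *Let $q_0<q_1<\frac32q_0$ be positive integers. Let $\beta>0$, and for $1\le t\le i$ let $\beta_t$ be a positive odd multiple of $4^{-t}\beta$. For $\mathbf n\in\{0,1,2\}^i$ put*
$$\Pi_{\mathbf n}=\prod_{t=1}^i(1-\beta_tz^{q_0})^{-n_t}(1-\beta_tz^{q_1})^{-(2-n_t)} .$$
*Fix $\mathbf n^*$. Suppose that numbers $\mu_{\mathbf n}\ge0$ satisfy*
$$\sum_{\mathbf n}\mu_{\mathbf n}[z^j]\Pi_{\mathbf n}\le\Big(\sum_{\mathbf n}\mu_{\mathbf n}\Big)[z^j]\Pi_{\mathbf n^*}\qquad(j=q_0,q_1,2q_0,2q_1).$$
*Then $\mu_{\mathbf n}=0$ for all $\mathbf n\ne\mathbf n^*$.*

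**Proof** The coefficients of $z^{q_0}$ and $z^{q_1}$ in $\Pi_{\mathbf n}$ are $\xi=\sum n_t\beta_t$ and $\zeta=\sum(2-n_t)\beta_t$. Those of $z^{2q_0}$ and $z^{2q_1}$ have sum $\frac12(\xi^2+\zeta^2)+\sum\beta_t^2$. Let $\xi^*,\zeta^*$ be the values for $\mathbf n^*$, and define
$$\Lambda=[z^{2q_0}]+[z^{2q_1}]+\zeta^*[z^{q_0}]+\xi^*[z^{q_1}].$$
Since $\xi+\zeta$ is constant, $\Lambda\Pi_{\mathbf n}-\Lambda\Pi_{\mathbf n^*}=(\xi-\xi^*)^2$. The hypothesis therefore gives $\sum\mu_{\mathbf n}(\xi-\xi^*)^2\le0$. If $t$ is the last index with $n_t\ne n_t^*$, then $4^t(\xi-\xi^*)/\beta$ is an integer not divisible by 4. So $\xi\ne\xi^*$ whenever $\mathbf n\ne\mathbf n^*$. ■

## 4 The smallest doubly stochastic matrix with the same first $k$ moments

In this section we split the root into a *source*, which keeps its outgoing arcs, and a *sink*, which keeps its incoming arcs. For such a *split network* $A$, let $f_A(z)$ be the generating series of walks from source to sink. This is the first-return series of the original network. By (1), prescribing $k$ moments is the same as prescribing $f_A$ modulo $z^{k+1}$.

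Fix $J,r_0,r_1,W$ as in Theorem 3. Choose an integer $s>2W+4$ such that $s+1$ is an odd multiple of 7. Choose integers $p_0\equiv1$ and $p_1\equiv3\pmod7$ with $p_0+2s\le p_1\le1.1p_0$, and put $\ell=100p_1$. Let $\theta_0\le J^{-2}$ be a power of $\frac12$, and put $\theta_i=2^{-i}\theta_0$. None of these choices depends on $k$.

A *segment* $Z$ of size $|Z|$ is a directed path on $|Z|$ new vertices with all arc weights 1. An arc $Z\to Z'$ between segments runs from the last vertex of $Z$ to the first vertex of $Z'$.

We construct a split network $S_d$ with levels $0,\dots,d$. Start with an arc of weight $1-\theta_0$ from source to sink. Level 0 consists of a segment $Y$ of size $\ell$, with arcs source $\to Y\to$ sink of weight $\theta_0$, and a segment $C$ of size $s$, with arcs $Y\to C\to Y$ of weight $1-\theta_0$. To form level $i\ge1$, add the following for each $C$-segment $C$ of level $i-1$ and each *side* $\epsilon=0,1$.

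| segment | size | arcs | weight of each arc |
|---|---|---|---|
| $D_\epsilon$ | $1$ | $C\to D_\epsilon\to C$ | $\theta_i$ |
| $E_\epsilon$ | $r_\epsilon-1$ | $D_\epsilon\to E_\epsilon\to D_\epsilon$ | $1-\theta_i$ |
| $L_\epsilon$ | $\ell-r_\epsilon-2p_\epsilon$ | $E_\epsilon\to L_\epsilon\to E_\epsilon$ | $\theta_i$ |
| $P_\epsilon$ | $p_\epsilon$ | $L_\epsilon\to P_\epsilon\to L_\epsilon$ | $1-\theta_i$ |
| $Q_\epsilon$ | $p_\epsilon$ | $P_\epsilon\to Q_\epsilon\to P_\epsilon$ | $\theta_i$ |
| $X_\epsilon$ | $\ell$ | $Q_\epsilon\to X_\epsilon\to Q_{1-\epsilon}$ | $1-\theta_i$ |
| $Y_\epsilon$ | $\ell$ | $X_\epsilon\to Y_\epsilon\to X_\epsilon$ | $\theta_i$ |
| $C_\epsilon$ | $s$ | $Y_\epsilon\to C_\epsilon\to Y_\epsilon$ | $1-\theta_i$ |

All row and column sums are at most 1, and level $i$ has $2^i$ $C$-segments. The change of side at $X_\epsilon$ is essential. It makes a shortest walk from source to sink through a $C$-segment use each side exactly once at every level it crosses.

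In each line of the table, and likewise at level 0, call the first arc *forward* and the second *backward*. Every segment has a unique path from the source using forward arcs, and a unique path to the sink using backward arcs. The sizes of $D_\epsilon,\dots,Q_\epsilon$ total $\ell$ on both sides. Consequently, each backward arc $Z\to Z'$ in a walk from the source adds $|Z|+|Z'|$ to its length, compared with the forward path to the same endpoint. This excess is greater than $\ell/2$, with three exceptions:
$$E_\epsilon\to D_\epsilon:\ r_\epsilon,\qquad D_\epsilon\to C:\ s+1,\qquad Q_\epsilon\to P_\epsilon:\ 2p_\epsilon.\tag{2}$$
The same statement holds for forward arcs in walks to the sink, with the arrows in (2) reversed.

We build $S_d$ in *stages*. Level 0 has the two stages $Y$ and $C$. Every later level begins with a *branching stage*, which adds all its $D$- and $E$-segments. This is followed by nine *simple stages*, which add all the segments named
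$$L_1;\quad L_0;\quad P_1;\quad P_0;\quad Q_1;\quad Q_0;\quad X_0,X_1;\quad Y_0,Y_1;\quad C_0,C_1.$$
The stages of level 0 also count as simple.

The *time* of a stage is the least length of a source-to-sink walk through one of its segments. Let $a$ be the distance from the source to the last vertex of a $C$-segment of level $i-1$. After subtracting $2a+1$, the times at level $i$ are as follows.

| branching | $L_\epsilon$ | $P_\epsilon$ | $Q_\epsilon$ | $X$ | $Y$ | $C$ | next branching |
|---|---|---|---|---|---|---|---|
| $1$ | $\ell+r_\epsilon-2p_\epsilon$ | $2\ell-3p_\epsilon$ | $2\ell-p_\epsilon$ | $3\ell$ | $5\ell$ | $6\ell+s$ | $6\ell+2s+1$ |

Thus consecutive times increase by more than $s>2r_1$, and by more than $\ell/2$ after a branching stage. All times in $S_d$ are less than $7\ell(d+1)-\ell$.

We say that $A$ *contains* $K$ if the vertices of $K$ can be identified with distinct vertices of $A$, preserving source and sink, so that $A\ge K$ entrywise.

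**Theorem 5** *If $A$ is a split network and $f_A$ agrees with $f_{S_d}$ through degree $7\ell(d+1)$, then $A$ contains $S_d$.*

**Proof** The coefficient of $z$ shows that $A$ contains the initial arc. Suppose that $A$ contains the network $K$ built so far, and let $K'$ be the result of the next stage. We show that $A$ contains $K'$. A walk of $S_d$ that is not in $K'$ meets a later segment. So the spacing of the times ensures that $f_A$ and $f_{K'}$ agree in all degrees used below.

Call the vertices of $K$ *old*. Pad $K$ with zeros and write $A=K+N$, regarding the arcs of $K$ and $N$ as distinct. An *exit* is an old vertex, other than the sink, with positive row deficit in $K$. An *entrance* is an old vertex, other than the source, with positive column deficit. Arcs of $N$ can leave old vertices only at exits, and can enter them only at entrances.

Let $x_u$ and $y_w$ be the series of walks in $K$ from the source to $u$ and from $w$ to the sink. Splitting walks at their first and last arcs of $N$ gives
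$$f_A-f_K=\sum_{u\text{ exit},\ w\text{ entrance}}x_uH_{uw}y_w,\qquad H=zN+z^2N(I-zA)^{-1}N.\tag{3}$$
All these series have nonnegative coefficients.

For each level $t\ge1$ present in $K$, let $n_t(u,w)\in\{0,1,2\}$ count how often side 0 is used at level $t$ by the forward path to $u$ and the backward path from $w$. Here the side of a path is that of the $D$-segment it visits. By (2), an excess of at most $2r_1$ can only come from circuits $D_\epsilon\to E_\epsilon\to D_\epsilon$ along these paths. Hence
$$x_uy_w\equiv\kappa_{uw}z^{a_{uw}}\Pi_{\mathbf n(u,w)}\pmod{z^{a_{uw}+2r_1+1}},\tag{4}$$
where $\kappa_{uw}z^{a_{uw}}$ is the lowest term, and $\Pi$ is as in Lemma 4 with $q_\epsilon=r_\epsilon$ and $\beta_t=(1-\theta_t)^2$. Note that this $\beta_t$ is an odd multiple of $4^{-t}\theta_0^2$.

Case 1: The next stage is simple, at level $i$ and time $\tau$.

It joins certain *designated* pairs $(u,w)$ by segments of a common size $\lambda\ge s$. The new arcs have a common weight $\sigma$, equal to the deficits at $u$ and $w$. The designated pairs are exactly those with $\mathbf n(u,w)=\mathbf n^*$, where $n_t^*=1$ for $t<i$ and
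$$n_i^*=\begin{cases}2&\text{for the stages }L_0,P_0,Q_0,\\0&\text{for the stages }L_1,P_1,Q_1,\\1&\text{for the stages }X,Y,C.\end{cases}$$
Indeed, the conditions for $t<i$ say that $u$ and $w$ descend from the same $C$-segment of level $i-1$, and the last condition selects the sides. At level 0 there is only one pair, and $\mathbf n$ is empty.

A source-to-sink walk of $K'$ that passes twice through new segments has length more than $\tau+s$. Therefore
$$f_A-f_K\equiv\sigma^2z^\tau\Pi_{\mathbf n^*}\sum_{\text{designated}}\kappa_{uw}\pmod{z^{\tau+2r_1+1}}.$$
Compare this with (3) and (4). No series $z^{a_{uw}}H_{uw}$ has a term of degree below $\tau$. The numbers $\mu_{uw}=\kappa_{uw}[z^{\tau-a_{uw}}]H_{uw}$ satisfy
$$\sum\mu_{uw}=\sigma^2\sum_{\text{designated}}\kappa_{uw},\qquad \sum\mu_{uw}[z^j]\Pi_{\mathbf n(u,w)}\le\Big(\sum\mu_{uw}\Big)[z^j]\Pi_{\mathbf n^*}\quad(j\le2r_1).$$
By Lemma 4, $\mu_{uw}=0$ unless $(u,w)$ is designated. For a designated pair, $\tau-a_{uw}=\lambda+1$, and Lemma 2 gives
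$$\mu_{uw}/\kappa_{uw}=(NA^{\lambda-1}N)_{uw}\le\sigma^2.$$
So equality holds for every designated pair. Lemma 2 then supplies a walk $u\to v_1\to\dots\to v_\lambda\to w$ whose first and last arcs belong to $N$ and have weight $\sigma$, and whose other arcs have weight 1 in $A$.

It remains to show that all the $v_j$ are distinct and none is old. Extend each of these walks to a source-to-sink walk of length $\tau$. We have shown that any source-to-sink walk using $N$ has length at least $\tau$, and that it is longer unless its pair $(u,w)$ in (3) is designated. This excludes each possible coincidence:

- An old vertex lies on a source-to-sink walk of $K$ shorter than $\tau$. If $v_j$ were old, exchanging tails with that walk would give two walks using $N$ of total length less than $2\tau$.
- A repeated $v_j$ within one walk would allow us to shorten it.
- If two of our walks shared a $v_j$, exchanging tails would give two walks with undesignated pairs and total length $2\tau$.

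Thus $A$ contains $K'$.

Case 2: The next stage is branching.

Now $K$ consists of the complete levels $0,\dots,i$. Put $\theta=\theta_{i+1}$ and $\alpha=(1-\theta)^2$. The exits and entrances are the last and first vertices of the $2^i$ $C$-segments of level $i$, and their deficits are $2\theta$. We restrict $H$ to these rows and columns, and index it by pairs of these segments. The diagonal pairs are exactly those with $\mathbf n(u,w)=\mathbf n^*=(1,\dots,1)$.

We need a longer expansion than (4). By (2), a walk with excess at most $\ell/2$ can depart from the shortest path only within the groups $\{C,D_0,E_0,D_1,E_1\}$ and $\{P_\epsilon,Q_\epsilon\}$ met by that path.

Crossing a group of the first kind on side $\epsilon$ of level $t$ multiplies the series by a factor $\Gamma_{t,\epsilon}$ with nonnegative coefficients and constant term 1. This factor is a series in $z^7$, since 7 divides $r_0$, $r_1$ and $s+1$. It is the same in both directions, because the weights between the segments of the group are symmetric. Crossing a group of the second kind gives the factor $(1-\theta_t^2z^{2p_\epsilon})^{-1}$.

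Put $\Gamma_{\mathbf n}=\prod_t\Gamma_{t,0}^{n_t}\Gamma_{t,1}^{2-n_t}$. Let $\Pi'_{\mathbf n}$ be the series of Lemma 4 with $q_\epsilon=2p_\epsilon$ and $\beta_t=\theta_t^2$. All products $x_uy_w$ have the same lowest term, and after division by it they are congruent to $\Gamma_{\mathbf n(u,w)}\Pi'_{\mathbf n(u,w)}$ modulo $z^{\ell/2}$.

Let $F$ be the matrix of series of walks from exits to entrances that use only arcs of $N$ and have no old interior vertex. A walk of $K$ from an entrance to an exit either just traverses a $C$-segment or has length more than $\ell$. So
$$H\equiv F(I-z^{s-1}F)^{-1}\pmod{z^{\ell/2}}.$$
For $K'$ in place of $A$, the matrices $F$ and $H$ would be congruent to $\varphi I$ and $hI$, where
$$\varphi=\theta^2z^2\left(\frac1{1-\alpha z^{r_0}}+\frac1{1-\alpha z^{r_1}}\right),\qquad h=\frac{\varphi}{1-z^{s-1}\varphi}.$$
Equation (3) therefore gives
$$\sum_{u,w}H_{uw}\Gamma_{\mathbf n(u,w)}\Pi'_{\mathbf n(u,w)}\equiv2^ih\,\Gamma_{\mathbf n^*}\Pi'_{\mathbf n^*}\pmod{z^{\ell/2}}.\tag{5}$$

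We first show that $H$ is diagonal modulo $z^{2s+1}$. Fix $j\le2s$ and put $\mu_{uw}=[z^j](H_{uw}\Gamma_{\mathbf n(u,w)})$. Since $j<q_0$, (5) gives $\sum\mu_{uw}=2^i[z^j](h\Gamma_{\mathbf n^*})$. All exponents in $h\Gamma_{\mathbf n^*}$ are congruent to 2 modulo 7, so every $\mu_{uw}$ vanishes unless $j\equiv2$.

Suppose that $j\equiv2\pmod 7$, and let $j'\in\{q_0,q_1,2q_0,2q_1\}$. Then $j+j'<3q_0<\ell/2$. The only possible exponents below $3q_0$ in $\Pi'_{\mathbf n^*}$ are
$$0,\ q_0,\ q_1,\ 2q_0,\ q_0+q_1,\ 2q_1,$$
and they have the distinct residues $0,2,6,4,1,5$. Thus the coefficient of $z^{j+j'}$ on the right of (5) is $(\sum\mu_{uw})[z^{j'}]\Pi'_{\mathbf n^*}$. On the left it is at least $\sum\mu_{uw}[z^{j'}]\Pi'_{\mathbf n(u,w)}$. Lemma 4 shows that $\mu_{uw}=0$ off the diagonal. Hence $H$, and therefore $F$, is diagonal modulo $z^{2s+1}$.

Next we determine each diagonal entry. Write $F_{CC}=\varphi+\psi_C$. Dividing (5) by $\Gamma_{\mathbf n^*}$ gives
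$$\sum_C\psi_C+z^{s-1}\Big(2\varphi\sum_C\psi_C+\sum_C\psi_C^2\Big)\equiv0\pmod{z^{2s+1}}.$$
In particular $\sum\psi_C\equiv0\pmod{z^s}$. Suppose that the least degree $j$ occurring in any $\psi_C$ is at most $W+2$. Then $2j<s$, and the coefficient of $z^{s-1+2j}$ reads
$$\sum_C[z^{s-1+2j}]\psi_C+\sum_C\big([z^j]\psi_C\big)^2=0.$$
The second sum is positive. The first is nonnegative, because $s-1+2j$ is odd, $\varphi$ is even, and $F$ has nonnegative coefficients. This contradiction shows that $F_{CC}\equiv\varphi\pmod{z^{W+3}}$ for every $C$.

Let $B$ be the restriction of $A$ to the vertices that are not old. For a given $C$, let $2\theta\mathbf b$ and $2\theta\mathbf c$ be the restrictions to these vertices of its exit row and its entrance column. Theorem 3 applies, and gives the vertices $D_0,D_1$ and the closed walks through them required by $K'$.

Different $C$ give different $D$-vertices, since $[z^2]F$ is diagonal. A $D$-vertex meets no arc of weight 1, while every intermediate vertex of the closed walks does. All arcs of these walks have weight greater than $\frac12$, and such arcs form disjoint paths and cycles in any network. So the walks are simple cycles, each containing exactly one $D$-vertex, and they are pairwise disjoint. Thus $A$ contains $K'$. ■

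We can now prove the main result.

**Corollary 6** *There is an absolute constant $\gamma>0$ with the following property. For every $k\ge1$ there is a rational doubly stochastic matrix $S$ such that every doubly stochastic $A$ with $m_j(A)=m_j(S)$ for $1\le j\le k$ has order at least $2^{\gamma k}$.*

**Proof** Take $\gamma=1/(7\ell)$. If $k<7\ell$, any rational $S$ with $m_1(S)\ne1$ will do. Otherwise put $d=\lfloor\gamma k\rfloor-1$. Merge the source and sink of $S_d$, and apply Lemma 1 to obtain $S$. By (1) and Theorem 5, the split form of $A$ contains $S_d$. Counting only the $Y$-segments of level $d$, the order of $A$ is at least $2^d\ell\ge2^{d+2}\ge2^{\gamma k}$. ■

To return to the nearness problem we use a standard fact [9], [4]. Suppose the Hankel determinants $\det(m_{i+j}(S))_{0\le i,j<t}$ are nonzero for $t\le q$. Then the two-sided Lanczos process, started with $\mathbf e_1$ on both sides, produces a tridiagonal matrix $T$ of order $q$ with the same first $2q-1$ moments as $S$.

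**Corollary 7** *Let $1\le k\le2q-1$. For some $n$ there is a nonempty relatively open set of $n\times n$ doubly stochastic matrices $S$ with positive entries, for each of which the Lanczos matrix $T$ of order $q$ exists and every doubly stochastic matrix with the same first $k$ moments as $T$ has order at least $2^{\gamma k}$. In particular, if $k>\gamma^{-1}\log_2q$, no doubly stochastic matrix of the same order as $T$ has its first $k$ moments.*

**Proof** Take the matrix of Corollary 6, and form its direct sum with an identity matrix so that its order $n$ exceeds $q$. The moment vectors of doubly stochastic matrices of order less than $2^{\gamma k}$ form a compact set. So the conclusion of Corollary 6 holds throughout a neighborhood of this matrix.

The Hankel determinants are polynomials in the entries. They are positive at an irreducible symmetric tridiagonal doubly stochastic matrix of order $n$, where they are Gram determinants of independent Krylov vectors. Hence they are all nonzero on a dense relatively open subset of the doubly stochastic matrices. The positive matrices also form such a subset. Intersect these two subsets with the neighborhood. ■

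## 5 A finite doubly stochastic matrix with the same first $k$ moments as an infinite one

Let $A$ now be a network on a countable vertex set $V$, and fix $k$. All series in this section are taken modulo $z^{k+1}$. Truncating $A$ loses some walks. A lost weight of order $t^2$ can be restored by a new segment, provided a suitable row and column have deficits of order $t$. The difficulty is to create those deficits while losing much less than $t^2$.

Consider walks from the root of length at most $k$ in which every vertex, except possibly the last, has finitely many outgoing arcs. Their endpoints form a finite set $U^+$. Let $P$ consist of the vertices of $U^+$ with infinitely many outgoing arcs. Define $U^-$ and $Q$ in the same way for $A^T$, and put $U=U^+\cup U^-$. We then have the following property.

(\*) A closed walk at the root of length at most $k$ stays in $U$ up to its first visit to $P$, and also from its last visit to $Q$ onward. If it misses either set, it lies entirely in $U$.

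For a network $A'$ whose vertex set includes $U$, let $F_{A'}(z)$ be the $U\times U$ matrix of series of walks of positive length with no interior vertex in $U$. Then $(I-F_{A'})^{-1}$ is the $U\times U$ block of $(I-zA')^{-1}$.

**Lemma 8** *Suppose that $P$ and $Q$ are nonempty, and let $\delta>0$. There are $t\in(0,1)$ and a finite network $A'$, whose vertex set includes $U$ and whose support is contained in that of $A$, such that:*

*(i) the rows in $P$ and the columns in $Q$ have deficits at least $t$;*

*(ii) $A'$ agrees with $A$ on $U\times U$;*

*(iii) all coefficients of $F_A-F_{A'}$ lie in $[0,\delta t^2]$.*

**Proof** By Birkhoff's theorem [11] and the completion in Lemma 1, every finite principal submatrix of $A$ is a convex combination of partial permutation matrices. The partial permutation matrices on $V$ form a compact metrizable space under entrywise convergence. Taking a weak limit of probability measures, we obtain a random partial permutation matrix $\Sigma$ with $\mathbb E\Sigma=A$. (See [8] for related infinite versions of Birkhoff's theorem.)

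Fix $u\in P$, choose distinct $v_1,v_2,\dots$ with $a_{uv_n}>0$, and put $A_n=\mathbb E[\Sigma\mid\Sigma_{uv_n}=1]$. Passing to a subsequence, $A_n$ converges entrywise to a network $A^u$. Its support lies in that of $A$, and its row $u$ is zero. Networks are contractions on $\ell^2(V)$, so $E_n=A^u-A_n$ tends to zero in the weak operator topology. Call a finite real combination of the $E_n$ with coefficients summing to 1 a *$u$-direction*. Do the same with columns for $u\in Q$, counting a vertex of $P\cap Q$ twice, and put $g=|P|+|Q|$.

Let $E$ be a sum of one $u$-direction for each of these $g$ indices. For small $t>0$,
$$A+tE=\mathbb E[\omega\Sigma]+t\sum_uA^u,$$
where $\omega$ is a nonnegative random variable with mean $1-gt$. So $A+tE$ is a network supported within $A$, and it satisfies (i).

Let $\Phi(A)$ be the finite vector of coefficients of $F_A$. Its coordinates have the form $\mathbf e_v^TA(RA)^{j-1}\mathbf e_w$, where $R$ is the coordinate projection onto $V\setminus U$. Thus
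$$\Phi(A+tE)=\Phi(A)+t\Phi_1(E)+t^2\Phi_2(E,E)+O(t^3).$$
Here $\Phi_1$ is linear and weakly continuous, and $\Phi_2$ is bounded, bilinear and weakly continuous in each argument separately.

We first remove the linear term. For fixed $u$, the vectors $\Phi_1(E_n)$ tend to zero. Their affine hull is closed, so it is a linear space, and it has a basis consisting of differences $\Phi_1(E_n-E_{n'})$. Expand $\Phi_1(E_n)$ in this fixed basis, and subtract the corresponding combination of differences from $E_n$. The coefficients of the expansion tend to zero. We obtain a bounded sequence of $u$-directions that lie in the kernel of $\Phi_1$ and tend weakly to zero.

We make the quadratic term small by averaging, as in the Banach–Saks theorem. Choose $M$ terms from each of the $g$ sequences, one at a time. Take each so far out that its pairings under $\Phi_2$ with all earlier choices, in either order, have norm at most $1/M$. Let $E$ be the sum of all the choices divided by $M$. Then $\Phi_1(E)=0$ and $\Phi_2(E,E)=O(1/M)$. The coordinates with $j=1$ show that $E$ vanishes on $U\times U$. Given $\delta'>0$, taking $M$ large and then $t$ small gives
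$$\|\Phi(A+tE)-\Phi(A)\|_\infty\le\delta't^2 .$$

Finally we correct the signs of the errors. A zero coordinate of $\Phi(A)$ remains zero, by the condition on supports. Let $\rho\in(0,1]$ be a lower bound for the positive coordinates, and put $\nu=\delta't^2/\rho$, which we may assume is less than 1. Multiply all entries of $A+tE$ outside $U\times U$ by $1-\nu$. Each coordinate with $j\ge2$ is now at most $(1-\nu)(1+\nu)$ times its value at $A$, and falls short of that value by at most $\delta't^2+k\nu$. By monotone convergence, restriction to a sufficiently large finite set containing $U$ loses at most a further $\delta't^2$. Taking $\delta'=\delta/(2+k/\rho)$ proves the lemma. ■

**Theorem 9** *Let $A$ be a countably infinite nonnegative matrix with row and column sums at most 1. For every $k$, there is a finite doubly stochastic matrix with the same first $k$ moments as $A$.*

**Proof** By Lemma 1 it suffices to find a finite network. If $P$ or $Q$ is empty, (\*) shows that the restriction of $A$ to $U$ will do.

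Otherwise take $A'$ and $t$ from Lemma 8, with $\delta\le1$ to be chosen. Put $F=F_A$ and $L=F_A-F_{A'}$. Let $I_P,I_Q$ be the $U\times U$ coordinate projections onto $P,Q$, and put $\bar I_P=I-I_P$ and $\bar I_Q=I-I_Q$. Define $D$ and $F'$ by
$$F'=F_{A'}+D,\qquad D=I_P(I-F'\bar I_P)^{-1}\,L\,(I-\bar I_QF)^{-1}I_Q.\tag{6}$$
Since $z^2$ divides $L$, these equations determine the coefficients of $D$ recursively. By induction, $z^2$ divides $D$, and its coefficients lie in $[0,\kappa\delta t^2]$, where $\kappa$ depends only on $k$ and $|U|$.

For each $u\in P$, $w\in Q$ and $2\le j\le k$, add to $A'$ a segment $Z$ of size $j-1$, with arcs $u\to Z\to w$ of weight $([z^j]D_{uw})^{1/2}$. This adds at most $k|U|\sqrt{\kappa\delta}\,t$ to any row in $P$ or column in $Q$. For small $\delta$, the result is a finite network $A''$, and $F_{A''}=F'$.

Put $G=(I-F)^{-1}$ and $G'=(I-F')^{-1}$. Splitting walks at their last visit to $P$, or their first visit to $Q$, gives
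$$I_PG'=I_PG'I_P(I-F'\bar I_P)^{-1},\qquad GI_Q=(I-\bar I_QF)^{-1}I_QGI_Q .$$
With (6), these imply $I_PG'LGI_Q=I_PG'DGI_Q$. Since $G'-G=G'(D-L)G$, we conclude that $I_PG'I_Q=I_PGI_Q$. So the series of all walks from a vertex of $P$ to a vertex of $Q$ is the same in $A''$ as in $A$.

Property (\*) also holds in $A''$, since the new segments are entered only from $P$ and left only into $Q$. Consider a closed walk at the root of length at most $k$, in either network. If it visits $P$ no later than its last visit to $Q$, it splits uniquely into a first passage to $P$ within $U$, an arbitrary walk from $P$ to $Q$, and a final part within $U$ that does not return to $Q$. Otherwise it lies entirely in $U$. The two networks agree on $U\times U$, so both kinds of walk have the same total weight in each. Hence $m_j(A'')=m_j(A)$ for $j\le k$. ■

Let $\mathcal M_k$ be the set of vectors $(m_1(A),\dots,m_k(A))$, as $A$ ranges over the doubly stochastic matrices of all finite orders.

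**Corollary 10** *The set $\mathcal M_k$ is compact. There is an algorithm which, given $k$ and $\mathbf m\in\mathbb Q^k$, decides whether $\mathbf m\in\mathcal M_k$.*

**Proof** In a finite network $A$, number the vertices after the root in decreasing order of $\pi_v=\sum_{t=1}^k(A^t)_{1v}$. Then $\pi_v\le k/n$ for $v>n$. For $j\le k$, restriction to the first $n$ vertices therefore decreases $m_j$ by at most
$$\sum_{t=1}^{j-1}\sum_{v>n}(A^t)_{1v}(A^{j-t})_{v1}\le k^2/n.\tag{7}$$

Take doubly stochastic matrices whose moment vectors converge to $\mathbf m$. Number their vertices in this way, pad them with zeros, and pass to a subsequence converging entrywise to a countable network $A$. By (7), the leading $n\times n$ block of $A$ has moments within $k^2/n$ of $\mathbf m$. So $A$ has moment vector $\mathbf m$, and Theorem 9 gives $\mathbf m\in\mathcal M_k$. Thus $\mathcal M_k$ is a closed subset of $[0,1]^k$.

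For $n=1,2,\dots$, use Tarski's decision procedure for the real field [13] to test two statements:

(a) some doubly stochastic matrix of order $n$ has moment vector $\mathbf m$;

(b) no network of order $n$ has all its first $k$ moments within $k^2/n$ of $\mathbf m$.

If $\mathbf m\in\mathcal M_k$, then (a) holds for some $n$, and (b) never holds, by (7). Otherwise (a) never holds. In that case $\mathbf m$ has positive distance from $\mathcal M_k$, so (b) holds for large $n$, by Lemma 1. ■

The corresponding set for symmetric doubly stochastic matrices is not compact when $k\ge2$. The moments of $\mathbf e\mathbf e^T/n$ tend to zero, whereas every symmetric doubly stochastic matrix has $m_2>0$.

By (7) and Lemma 1, order $O(k^3/\varepsilon)$ suffices to match $k$ moments within an absolute error $\varepsilon\in(0,1)$. The obstruction in Corollary 6 therefore concerns exact or very accurate matching. We leave open whether the least order needed for exact matching is bounded on $\mathcal M_k$ for each $k$. Corollary 6 shows that any such bound grows at least exponentially.
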